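# Minimax Estimation of Distances on a Surface by Way of an Empty Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of intrinsic distances on a closed $C^2$ submanifold from an $\varepsilon$-dense set of points. Arias-Castro and Chau showed that the minimax relative error is of order $\varepsilon^2$, and that it is attained by measuring distances on an interpolating surface of nearly maximal reach. We derive their upper bound in a few lines from one classical inequality of Federer, with an explicit constant that depends only on the reach. We then give a short proof of the matching lower bound. As a complement, we show that a union of local convex hulls attains the same rate.

## 1 Introduction

Distances measured along a surface are a basic input in motion planning [12] and in manifold learning, where Isomap [15] is built on them. The surface is often known only through finitely many of its points, and one would like to know how much accuracy these points allow. Arias-Castro and Chau [5] answered this question. Our purpose is to give a simpler proof of their theorem.

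### 1.1 Existing bounds and their proofs

By a *surface* we mean a compact, connected $C^2$ submanifold $\mathcal M\subset\mathbb R^d$ without boundary, of dimension $1\le k<d$. We write $\mathsf d_{\mathcal M}$ for its intrinsic distance. A set $\mathbf X=\{x_1,\dots,x_n\}$ is an *$\varepsilon$-covering* of $\mathcal M$ if

$$\mathbf X\subset\mathcal M\qquad\text{and}\qquad \operatorname{dist}(x,\mathbf X)\le\varepsilon\quad\text{for all }x\in\mathcal M. \tag{1.1}$$

Shortest paths in a neighborhood graph of radius $r$ were analyzed by Bernstein *et al* [7], who obtained a relative error in $O(\varepsilon/r+r^2)$. The recent bound of Taupin [14] is in $O(\varepsilon^2/r^2+r^2)$, which is $O(\varepsilon)$ for the best $r$.

The main theorem of Arias-Castro and Chau [5, Th 3.3] does better. Among the $k$-dimensional surfaces of which $\mathbf X$ is an $\varepsilon$-covering, let $\hat{\mathcal M}$ have nearly maximal reach. Then, for a constant $C$ depending only on $\mathcal M$ and for $\varepsilon\le 1/C$,

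$$|\mathsf d_{\mathcal M}(x,x')-\mathsf d_{\hat{\mathcal M}}(x,x')|\le C\varepsilon^2\min\{\mathsf d_{\mathcal M}(x,x'),\mathsf d_{\hat{\mathcal M}}(x,x')\},\quad\forall x,x'\in\mathcal M\cap\hat{\mathcal M}. \tag{1.2}$$

No estimator has a better rate [5, Th 3.7].

Almost all the work behind (1.2) goes into showing that $\mathcal M$ and $\hat{\mathcal M}$ are within Hausdorff distance $O(\varepsilon^2)$. In [5], the projection onto a tangent space is inverted locally in order to build a thick simplex of sample points. Whitney's angle bound shows that this simplex is nearly tangent to both surfaces. A point is then moved from $\mathcal M$ to its tangent space, from there to the tangent space of $\hat{\mathcal M}$, and finally to $\hat{\mathcal M}$. This takes seven lemmas.

The Hausdorff bound also follows from the work of Divol [8, Lem 3.3 and Prop 3.4], whose localized convex hull of $\mathbf X$ is within $O(\varepsilon^2)$ of both surfaces. That proof again inverts the tangent projection, and then studies a Delaunay triangulation of the projected sample. Aamari, Berenfeld and Levrard [1, Sec 5] reduce metric estimation to Hausdorff estimation in general, and take the latter from earlier work on local polynomial fitting.

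### 1.2 A new proof

We use no simplexes, local charts or angles between subspaces. Suppose that both surfaces have reach at least $\rho$, and that a point of $\mathcal M$ is at distance $h$ from $\hat{\mathcal M}$. That point lies at depth $h$ inside an open ball of radius $\rho$ tangent to $\hat{\mathcal M}$, and such a ball contains no sample point. But seen from the center of the ball, the sample is only about $\varepsilon^2/\rho$ farther away than $\mathcal M$ is. Expanding two squared norms turns this into the bound $h\le\varepsilon^2/\rho$.

*Remark 1.1.* The estimator, and the passage from a Hausdorff bound to a metric bound, are those of [5]. Empty tangent balls are a standard tool in surface reconstruction [4]. Genovese *et al* use them, together with slabs around tangent spaces, to bound the Hausdorff risk under random sampling [10, proof of Th 5]. The closest result we know is [13, Lem 15(2)], obtained in a study of persistent homology. It says that for $r\ge\rho$, the $r$-neighborhood of $\mathcal M$ lies in the $(r+\varepsilon^2/\rho)$-neighborhood of $\mathbf X$. Our inequality (3.3) is essentially that estimate, used at a distance below $\rho$. What we add is that evaluating it at the center of an empty ball of the *other* surface gives the Hausdorff bound at once.

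### 1.3 Content

Section 2 states Federer's inequality and derives one consequence. Section 3 proves (1.2) and its optimality. Section 4, which is not needed for the main theorem, analyzes an explicit reconstruction. Section 5 discusses surfaces with boundary.

## 2 Preliminaries

For $K\subset\mathbb R^d$, let $\mathsf d_K(x,x')$ be the infimum of the lengths of the curves in $K$ joining $x$ and $x'$. The closed ball with center $x$ and radius $r$ is $B(x,r)$.

### 2.1 Reach

The reach $\rho(\mathcal M)$ is the supremum of the $r$ such that every point within distance $r$ of $\mathcal M$ has a unique nearest point on $\mathcal M$. It is positive for every surface [9]. Its classical characterization below is the only result quoted in the proofs of Section 3. Here $T_p\mathcal M$ is the tangent space, seen as a linear subspace.

**Lemma 2.1** (Th 4.18 in [9]). *A surface $\mathcal M$ has reach at least $\rho>0$ if and only if $\operatorname{dist}(q-p,T_p\mathcal M)\le\|q-p\|^2/(2\rho)$ for all $p,q\in\mathcal M$.*

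Let $z\in\mathbb R^d$ be arbitrary and let $p$ be any point of $\mathcal M$ nearest to $z$. Since $\mathcal M$ has no boundary, $z-p$ is orthogonal to $T_p\mathcal M$. Hence, if $\rho(\mathcal M)\ge\rho$,

$$|\langle z-p,\,q-p\rangle|\le\frac{\|z-p\|}{2\rho}\,\|q-p\|^2,\quad\forall q\in\mathcal M. \tag{2.1}$$

### 2.2 Metric projection

The next lemma is also Federer's [9, Th 4.8(8)]. We include its proof.

**Lemma 2.2.** *Let $0\le h<\rho\le\rho(\mathcal M)$. The nearest point map $P_{\mathcal M}$ is $(1-h/\rho)^{-1}$-Lipschitz on the set of points within distance $h$ of $\mathcal M$. Consequently, any curve in that set joining $x,x'\in\mathcal M$ has length at least $(1-h/\rho)\,\mathsf d_{\mathcal M}(x,x')$.*

*Proof.* Let $y,y'$ be in that set, with projections $p,p'$. Write $y'-y=(p'-p)+w$, where $w=(y'-p')-(y-p)$. Applying (2.1) at $p$ and at $p'$ gives

$$|\langle w,\,p'-p\rangle|\le(h/\rho)\,\|p'-p\|^2. \tag{2.2}$$

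Therefore $\|y'-y\|\,\|p'-p\|\ge\langle y'-y,\,p'-p\rangle\ge(1-h/\rho)\|p'-p\|^2$, which is the first claim. The second follows by projecting the curve onto $\mathcal M$. ∎

## 3 Minimax metric estimation

### 3.1 Metric estimation by surface reconstruction

Let $\mathbf X$ be an $\varepsilon$-covering of a $k$-dimensional surface $\mathcal M$. As in [5], consider all the $k$-dimensional surfaces of which $\mathbf X$ is an $\varepsilon$-covering, and let $\rho_{\max}$ be the supremum of their reaches. (It is finite: these surfaces lie in a common ball $B(0,R)$, and Lemma 2.1 at a point of largest norm bounds their reach by $R$.) Let $\hat{\mathcal M}$ be any of them with reach at least $\rho_{\max}/2$. Since $\mathcal M$ is itself a candidate,

$$\rho:=\min\{\rho(\mathcal M),\rho(\hat{\mathcal M})\}\ge\rho(\mathcal M)/2.$$

**Proposition 3.1.** *If $\varepsilon<\rho$, then $\mathcal M$ and $\hat{\mathcal M}$ are within Hausdorff distance $\varepsilon^2/\rho$.*

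**Theorem 3.2.** *If $\varepsilon<\rho$, then for all $x,x'\in\mathcal M\cap\hat{\mathcal M}$, and so for all pairs of sample points,*

$$|\mathsf d_{\mathcal M}(x,x')-\mathsf d_{\hat{\mathcal M}}(x,x')|\le\frac{\varepsilon^2}{\rho^2-\varepsilon^2}\,\min\{\mathsf d_{\mathcal M}(x,x'),\mathsf d_{\hat{\mathcal M}}(x,x')\}. \tag{3.1}$$

*In particular, the inequality in (1.2) holds with $C=6/\rho(\mathcal M)^2$ whenever $\varepsilon\le\rho(\mathcal M)/4$.*

*Proof.* By Proposition 3.1, every curve on $\hat{\mathcal M}$ stays within $\varepsilon^2/\rho$ of $\mathcal M$. Lemma 2.2 then gives $\mathsf d_{\hat{\mathcal M}}(x,x')\ge(1-\varepsilon^2/\rho^2)\,\mathsf d_{\mathcal M}(x,x')$. The same holds with the surfaces exchanged, and the two inequalities together are (3.1). If $\varepsilon\le\rho(\mathcal M)/4$, then $\rho^2-\varepsilon^2\ge\frac3{16}\rho(\mathcal M)^2$, which gives the last claim. ∎

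*Proof of Proposition 3.1.* By symmetry, it suffices to bound $h:=\operatorname{dist}(y,\hat{\mathcal M})$ for $y\in\mathcal M$. Since $\mathbf X\subset\hat{\mathcal M}$, we have $h\le\varepsilon<\rho$, and we may assume that $h>0$. Write $y=p+hu$, where $p$ is the point of $\hat{\mathcal M}$ nearest to $y$ and $\|u\|=1$. Set $z:=p+\rho u$. By (2.1), applied to $\hat{\mathcal M}$ and the point $y$,

$$\|z-x\|^2=\rho^2-2\rho\langle u,\,x-p\rangle+\|x-p\|^2\ge\rho^2,\quad\forall x\in\hat{\mathcal M}. \tag{3.2}$$

Let $q$ be a point of $\mathcal M$ nearest to $z$, so that $s:=\|z-q\|\le\|z-y\|=\rho-h$. Let $x_i$ be a sample point within $\varepsilon$ of $q$. By (2.1), applied to $\mathcal M$ and the point $z$,

$$\|z-x_i\|^2=s^2-2\langle z-q,\,x_i-q\rangle+\|x_i-q\|^2\le s^2+(\rho+s)\,\varepsilon^2/\rho. \tag{3.3}$$

As $x_i$ also lies on $\hat{\mathcal M}$, (3.2) and (3.3) give $\rho^2-s^2\le(\rho+s)\,\varepsilon^2/\rho$. Dividing by $\rho+s$, we conclude that $h\le\rho-s\le\varepsilon^2/\rho$. ∎

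This completes the proof of (1.2).

### 3.2 Information bound

As in [5], we raise bumps of height of order $\varepsilon^2$ between the sample points. We do so by inflating a sphere that is pinned at those points. This produces surfaces without boundary, and it treats all dimensions and all pairs together. Letting the amount of inflation vary over an interval yields one surface on which the estimator errs for most pairs.

**Theorem 3.3.** *There are universal constants $\rho_0,C_0>0$ with the following property. Let $1\le k<d$ and $0<\varepsilon\le1$, and let $(\hat d_{ij})$ be any function of $(\mathbf X,k,\varepsilon)$. Then there are a $k$-dimensional surface $\mathcal M\subset\mathbb R^d$ of reach at least $\rho_0$ and an $\varepsilon$-covering $\mathbf X$ of $\mathcal M$ such that, for every $C>0$, the proportion of pairs $i\ne j$ with*

$$|\hat d_{ij}-\mathsf d_{\mathcal M}(x_i,x_j)|\ge C^{-1}\varepsilon^2\,\mathsf d_{\mathcal M}(x_i,x_j) \tag{3.4}$$

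*is at least $1-C_0/\sqrt C$.*

The proportion thus tends to 1 as $C\to\infty$, which is the statement of [5, Th 3.7]. For a fixed $\varepsilon>1$, that statement follows from the construction for $\varepsilon=1$.

*Proof.* **The surfaces.** Let $\delta=\varepsilon/2$ and let $\mathbb S$ be the unit sphere of $\mathbb R^{k+1}\subset\mathbb R^d$. Let $\mathbf X$ be a maximal subset of $\mathbb S$ with pairwise spherical distances at least $\delta$. By a *cap* we mean a closed spherical ball of radius $\delta/4$ centered at a sample point. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 1 near 0 and vanishes outside $[-\frac18,\frac18]$. For $t\in[0,1]$, define

$$f(x)=\delta^2\Big(1-\sum_i\phi\big(\|x-x_i\|/\delta\big)\Big),\qquad F_t(x)=(1+tf(x))\,x,\qquad\mathcal M_t=F_t(\mathbb S).$$

Spherical distances are at most twice the Euclidean ones, so the terms of the sum have disjoint supports, and they vanish on $\mathbb S$ outside the caps. Thus $0\le f\le\delta^2$, with $f=0$ on $\mathbf X$ and $f=\delta^2$ on $\mathbb S$ outside the caps. The radial graph $\mathcal M_t$ is a surface, and $\mathbf X$ is an $\varepsilon$-covering of it because $\delta+\delta^2\le\varepsilon$.

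On the unit ball, the first two derivatives of $F_t$ are bounded in operator norm by a universal constant $A$. For $a,b\in\mathbb S$ we have $b-a=v-\frac12\|b-a\|^2a$ with $v\in T_a\mathbb S$. By Taylor's formula, $F_t(b)-F_t(a)$ is therefore within $A\|b-a\|^2$ of the tangent vector $DF_t(a)v$. Also $\|F_t(b)-F_t(a)\|\ge\|b-a\|$, since projection onto the unit ball is 1-Lipschitz. Lemma 2.1 gives $\rho(\mathcal M_t)\ge\rho_0:=1/(2A)$.

**The distances.** Fix $i\ne j$ and set $D_t=\mathsf d_{\mathcal M_t}(x_i,x_j)$, so that $D_t\le AD_0$. Let $\gamma$ be a unit-speed curve on $\mathbb S$ from $x_i$ to $x_j$, and let $g=f\circ\gamma$. The speed of $F_t\circ\gamma$ is $\sqrt{(1+tg)^2+t^2\dot g^2}$ almost everywhere. This is nondecreasing in $t$, and it equals $1+t\delta^2$ outside the caps.

Between leaving the cap at $x_l$ and next entering a different cap, at $x_m$, the curve travels at least $\mathsf d_{\mathbb S}(x_l,x_m)-\delta/2\ge\frac12\mathsf d_{\mathbb S}(x_l,x_m)$. By the triangle inequality, its total length outside the caps is at least $D_0/2$. So for $s\le t$, the curve $F_t\circ\gamma$ is longer than $F_s\circ\gamma$ by at least $(t-s)\delta^2D_0/2$. Taking the infimum over $\gamma$,

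$$D_t-D_s\ge(t-s)\,\varepsilon^2D_0/8,\qquad0\le s\le t\le1. \tag{3.5}$$

**The choice of $t$.** The estimate $\hat d_{ij}$ does not depend on $t$. Since $D_t$ is increasing, there is $t_{ij}\in[0,1]$ such that $D_t\le\hat d_{ij}$ for $t<t_{ij}$ and $D_t\ge\hat d_{ij}$ for $t>t_{ij}$. By (3.5),

$$|\hat d_{ij}-D_t|\ge|t-t_{ij}|\,\varepsilon^2D_t/(8A),\quad\forall t\in[0,1].$$

Because $\int_0^1|t-t_{ij}|^{-1/2}\,dt\le3$, there is a $t$ for which the average of $|t-t_{ij}|^{-1/2}$ over all pairs is at most 3. Take $\mathcal M=\mathcal M_t$. A pair that violates (3.4) has $|t-t_{ij}|<8A/C$, and by Markov's inequality the proportion of such pairs is at most $3\sqrt{8A/C}$. ∎

## 4 Local convex hulls

The choice of $\hat{\mathcal M}$ is not constructive. For this reason, Arias-Castro and Chau also obtain the rate $\varepsilon^2$ with a mesh [5, Th 4.7]. They extract a net, estimate the tangent spaces, build a tangential Delaunay complex, and invoke a stability theorem of Aamari and Levrard [2]. We do not reprove that statement, but we show that a simpler polyhedral set attains the same rate. It is the local convex hull [3],

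$$K=\bigcup_{i=1}^n\operatorname{conv}\big(\mathbf X\cap B(x_i,r)\big).$$

Its only parameter is $r$, and neither the dimension nor the reach needs to be known. In this section, $\mathbf X$ is an $\varepsilon$-covering of a surface $\mathcal M$, we write $\rho=\rho(\mathcal M)$, and we assume that $14\varepsilon\le r<\rho$.

**Theorem 4.1.** *For all $i,j$,*

$$\Big(1-\frac{r^2}{2\rho^2}\Big)\,\mathsf d_{\mathcal M}(x_i,x_j)\le\mathsf d_K(x_i,x_j)\le\Big(1+\frac{5r^2}{\rho^2}\Big)\,\mathsf d_{\mathcal M}(x_i,x_j).$$

*In particular, the choice $r=14\varepsilon$ gives a relative error in $O(\varepsilon^2/\rho^2)$.*

The proof rests on two variants of known facts. For the first, see [6, Lem 12] and [8, Lem 3.2]. For the second, see [8, Prop 3.4]; a homotopy similar to ours appears in [13, Lem 16].

**Lemma 4.2.** *Every point of $K$ is within distance $h:=r^2/(2\rho)$ of $\mathcal M$.*

*Proof.* Let $y=\sum_j\lambda_jx_j$ be a convex combination of sample points in $B(x_i,r)$, and let $p$ be the point of $\mathcal M$ nearest to $y$. As a function of $a$, the sum $\sum_j\lambda_j\|x_j-a\|^2$ equals $\|y-a\|^2$ plus a constant. Its value at $p$ is therefore at most its value at $x_i$, which is at most $r^2$. By (2.1),

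$$\|y-p\|^2=\sum_j\lambda_j\langle y-p,\,x_j-p\rangle\le\frac{\|y-p\|}{2\rho}\,r^2.\qquad∎$$

**Lemma 4.3.** *Every $p\in\mathcal M$ equals $P_{\mathcal M}(y)$ for some $y\in\operatorname{conv}(\mathbf X\cap B(p,6\varepsilon))$.*

*Proof.* For $x\in\mathcal M$, let $G(x)$ be the average of the $x_i$ with weights proportional to $\max\{0,2\varepsilon-\|x-x_i\|\}$. Then $G$ is continuous and $\|G(x)-x\|\le2\varepsilon<\rho$. Hence $P_{\mathcal M}((1-t)x+tG(x))$ is a homotopy from the identity of $\mathcal M$ to $P_{\mathcal M}\circ G$. A self-map of a closed manifold that is homotopic to the identity is onto, because it preserves the mod 2 fundamental class [11, Th 3.26]. So $p=P_{\mathcal M}(y)$ with $y=G(x)$ for some $x$. Finally, $\|p-y\|\le\|x-y\|\le2\varepsilon$, so the sample points with positive weight are within $6\varepsilon$ of $p$. ∎

*Proof of Theorem 4.1.* The lower bound follows from Lemmas 4.2 and 2.2.

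For the upper bound, take a curve on $\mathcal M$ of finite length $L$ from $x_i$ to $x_j$. If $L\le r$, the segment $[x_i,x_j]$ lies in $K$, so $\mathsf d_K(x_i,x_j)\le L$. Otherwise, cut the curve at points $p_0=x_i,p_1,\dots,p_m=x_j$ into $m=\lceil2L/r\rceil$ arcs of equal length $\ell\in[r/3,r/2]$. Let $y_l$ be the point that Lemma 4.3 associates with $p_l$, taking $y_0=x_i$ and $y_m=x_j$.

Let $x_a$ be a sample point within $\varepsilon$ of $p_l$. Both $y_{l-1}$ and $y_l$ are convex combinations of sample points within $r/2+7\varepsilon\le r$ of $x_a$, so the segment $[y_{l-1},y_l]$ lies in $K$. Write $y_l-y_{l-1}=(p_l-p_{l-1})+w$. Lemma 4.2 gives $\|w\|\le2h$, and then (2.2) and $r\le3\ell$ give

$$\|y_l-y_{l-1}\|^2\le(1+2h/\rho)\,\ell^2+4h^2\le(1+10r^2/\rho^2)\,\ell^2.$$

Taking square roots and summing over $l$, we get $\mathsf d_K(x_i,x_j)\le(1+5r^2/\rho^2)L$. It remains to take the infimum over the curve. ∎

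## 5 Discussion

In the proof of Theorem 3.2, the absence of boundary enters only through (2.1). It cannot simply be dropped. Consider the planar annuli $\mathcal A_a=\{a\le\|x\|\le2\}$ and let $\varepsilon\le1$. An $(\varepsilon/2)$-covering of $\mathcal A_{1+\varepsilon/2}$ that contains the points $(\pm2,0)$ is also an $\varepsilon$-covering of $\mathcal A_1$. The distance between these two points in $\mathcal A_a$ is $2\sqrt{4-a^2}+2a\arcsin(a/2)$, whose derivative in $a$ is $2\arcsin(a/2)\ge\pi/3$ for $a\ge1$. The two candidate distances thus differ by at least $\pi\varepsilon/6$, and no estimator has error $O(\varepsilon^2)$ uniformly over these annuli.

The extension to smooth boundaries suggested in [5, Rem 3.6] therefore needs a further hypothesis. The application to manifold learning in [5, Sec 5] assumes that the submanifold is isometric to a convex domain, which excludes this example. We make no claim about that application.
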